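# Rate and Exact Minimaxity of the Lasso and Dantzig Selector for Every Finite ℓ_q Loss in ℓ_r Balls

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the $\ell_q$ risk of the Lasso and Dantzig selector in $\ell_r$ balls at penalty levels that may be far below the universal threshold. For every standardized design, the excess of the noise over such a level can be absorbed into a perturbation of the coefficients that is small in all finite $\ell_q$ norms. Consequently, both estimators are rate minimax for $0\le r\le1\le q<\infty$ under the design condition that Ye and Zhang (2010) used at the universal level. This includes the case they left open, where $q>2$ and the minimax threshold is of smaller order than the universal one. We then prove minimaxity with the exact constant for nearly isometric fixed designs and for sub-Gaussian random designs. For random designs and effective sparsity $k$, the Lasso needs only $k\log(p/k)=o(n)$, for every finite $q\ge1$ and $r\le q\wedge2$. If $k\log p=o(n)$, the two estimators are identical with high probability.

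**Keywords:** linear regression, minimax risk, oracle inequality, Gaussian isoperimetry, random design

## 1. Introduction

Sparse linear models allow regression coefficients to be estimated when the variables outnumber the observations. A basic question is whether standard convex procedures are then as accurate as the best estimator in an orthogonal design. The answer depends on the loss. For $q>2$, a small $\ell_q$ loss requires that the error not be concentrated on a few coordinates.

Given a response $y\in\mathbb R^n$ and a design $X=(x_1,\dots,x_p)$, the Lasso (Tibshirani, 1996) and the Dantzig selector (Candes and Tao, 2007) are

$$\widehat\beta^{(L)}\in\arg\min_b\big\{\|y-Xb\|^2/(2n)+\lambda\|b\|_1\big\},\tag{1}$$

$$\widehat\beta^{(D)}\in\arg\min_b\big\{\|b\|_1:\|X'(y-Xb)/n\|_\infty\le\lambda\big\}.\tag{2}$$

Two penalty levels matter: the universal level $\lambda_{univ}=\sigma\sqrt{(2/n)\log p}$ and the minimax level $\lambda_{mm}\approx\sigma\sqrt{(2/n)\log(p/k)}$, where $k$ is the effective sparsity. For orthogonal designs, the minimax $\ell_q$ risk in an $\ell_r$ ball is $(1+o(1))k\lambda_{mm}^q$ (Donoho and Johnstone, 1994).

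Ye and Zhang (2010) obtained this rate in regression in two situations. Their Theorem 17 covers both estimators when $\lambda_{mm}\asymp\lambda_{univ}$. Their Theorem 19 allows $\lambda_{mm}=o(\lambda_{univ})$, but concerns the quantiles of the Lasso loss for $q\le2$, under stronger design conditions. They left open the case $q>2$, $\lambda_{mm}=o(\lambda_{univ})$. Bellec, Lecué, and Tsybakov (2018) later obtained adaptive and rate optimal bounds for the Lasso in expectation, again for $q\le2$. For Gaussian designs with $k\log p=o(n)$, the exact constant was found for $(q,r)=(2,0)$ by Su and Candès (2016) in probability and by Guo, Ghosh, Weng, and Maleki (2024) in risk.

This paper makes three contributions.

1. For fixed designs, the design condition of Theorem 17 of Ye and Zhang (2010) alone implies that both estimators are rate minimax in risk. This holds for all finite $q\ge1$, however small $\lambda_{mm}/\lambda_{univ}$ is (Theorem 5).
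2. We obtain the exact constant for all finite $q\ge1$ (Theorem 7). For random designs the result covers $0\le r\le q\wedge2$, and the sample size required by the Lasso does not depend on $q$.
3. For random designs with $k\log p=o(n)$, the programs (1) and (2) have the same solution with high probability, with no lower bound on the nonzero coefficients (Theorem 9).

Section 2 records lower bounds. Section 3 gives oracle inequalities for arbitrary designs and discusses related work. Section 4 contains the minimaxity theorems, and Section 5 states what remains open. All proofs are in the appendix.

We write $\|v\|=\|v\|_2$, $\Sigma=X'X/n$, and $\Sigma_S$ for the principal submatrix indexed by $S$. The restriction $v_S$ is padded with zeros when necessary. The operator norm on $\ell_q$ is $\|\cdot\|_{q,q}$, and scalar functions act on vectors coordinatewise. Constants $C_q$ depend only on $q$. If (1) or (2) has several solutions, the results hold for any measurable choice.

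## 2. Lower Bounds for the Estimation Risk

Throughout,

$$y=X\beta+\varepsilon,\qquad\varepsilon\sim N(0,\sigma^2I_n),\qquad\|x_j\|^2=n,$$

and $\varepsilon$ is independent of $X$ when $X$ is random. Put $\sigma_n=\sigma/\sqrt n$. For $r>0$ let

$$\Theta=\{\beta:\|\beta\|_r\le R\},\qquad\lambda_{mm}=\sigma_n\{2\log(p\sigma_n^r/R^r)\}^{1/2},\qquad k=R^r/\lambda_{mm}^r.$$

For $r=0$ let $\Theta=\{\beta:\|\beta\|_0\le k\}$ and $\lambda_{mm}=\sigma_n\sqrt{2\log(p/k)}$. In both cases,

$$p\exp\{-\lambda_{mm}^2/(2\sigma_n^2)\}=k(\lambda_{mm}/\sigma_n)^r.\tag{3}$$

In asymptotic statements $q$ and $r$ are fixed and

$$k\to\infty,\qquad\lambda_{mm}/\sigma_n\to\infty.\tag{4}$$

Then $p/k\to\infty$, $\lambda_{mm}^2=(2+o(1))\sigma_n^2\log(p/k)$ and $k\log(p/k)/\log p\to\infty$.

For fixed designs, the following bound is part of Theorem 1 of Ye and Zhang (2010). We include a short proof because we also need it when the expectation extends over $X$.

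**Proposition 1** *Let $1\le q<\infty$, $0\le r\le q$, and assume (4). For any distribution of $X$, degenerate or not,*

$$\inf_{\widehat\beta}\sup_{\beta\in\Theta}E_\beta\|\widehat\beta-\beta\|_q^q\ge(1+o(1))k\lambda_{mm}^q.$$

**Remark 2** A classical null space argument limits what a fixed design can achieve. Suppose $p\ge2n$, and let $Q$ be the projection onto the null space of the first $2n$ columns. Some $Q_{jj}$ is at least $1/2$, so the null vector $v=Qe_j$ satisfies $\|v\|_\infty\ge\|v\|_1/(2\sqrt n)$. For $r=1$, the vectors $\pm Rv/\|v\|_1$ cannot be distinguished, and the minimax risk is at least $\{k\lambda_{mm}/(2\sqrt n)\}^q$. The rate $k\lambda_{mm}^q$ therefore requires $n\gtrsim k^{2-2/q}$. This is impossible when $p\ge 2n$, $q>2$ and $\lambda_{mm}=o(\lambda_{univ})$, since then $k=p^{1-o(1)}$. Theorem 7 shows that the obstruction disappears when $X$ is drawn independently of $\beta$.

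## 3. Oracle Inequalities below the Universal Penalty Level

We first state the oracle inequalities and then compare the method with earlier ones.

### 3.1 Oracle Inequalities for a Corrected Target

The usual analysis of (1) and (2) needs a target $\beta^*$ with $\|X'(y-X\beta^*)/n\|_\infty\le\lambda$. Below the universal level, $\beta$ need not have this property. The next theorem supplies a nearby target $\beta^*=\beta+u$ that always has it.

**Theorem 3** *Let $X$ be any fixed design, $t\ge1$ and $s=pe^{-t^2/2}$. There is a continuous map $\varepsilon\mapsto u\in\mathbb R^p$ such that*

$$\|X'(\varepsilon-Xu)/n\|_\infty\le\sigma_n(t+2)\quad\text{for every }\varepsilon,$$

*and, for every $1\le q<\infty$,*

$$E\|u\|_q^q\le C_q\sigma_n^qs,\qquad E\|u\|_1^q\le C_q\sigma_n^q(s+1)^q.$$

No eigenvalue or correlation condition is involved. For $\Sigma=I$, any $u$ with the first property has $E\|u\|_q^q\ge\sigma_n^qp\,e^{-(1+o(1))t^2/2}$ as $t\to\infty$, so the exponent cannot be improved.

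We use two design factors introduced by Ye and Zhang (2010):

$$CIF_q^*(\xi,d)=\inf\Big\{\frac{d^{1/q}\|\Sigma v\|_\infty}{\|v\|_q}:0<\|v\|_1\le(1+\xi)\max_{|S|=d}\|v_S\|_1\Big\},$$

$$M_q(\lambda,\rho)=\sup\{\|v\|_q:\|\Sigma v\|_\infty\le\lambda,\ \|v\|_1\le\rho\}.$$

**Theorem 4** *Let $X,t,s$ be as in Theorem 3 and $\lambda_*=\sigma_n(t+2)$. For the Dantzig selector, let $\lambda\ge\lambda_*$ and $\xi_0=1$. For the Lasso, let $\lambda>\lambda_*$ and $\xi_0=(\lambda+\lambda_*)/(\lambda-\lambda_*)$. Take $\xi>\xi_0$ and put $\xi'=(1+\xi_0)(1+\xi)/(\xi-\xi_0)$. For all $\beta$, $1\le q<\infty$, integers $1\le d\le p$ and sets $J$ with $|J|\le d$,*

$$\begin{aligned}\big(E_\beta\|\widehat\beta-\beta\|_q^q\big)^{1/q}\le{}&\frac{2d^{1/q}\lambda}{CIF_q^*(\xi,d)}+C_q\sigma_ns^{1/q}\\&+M_q(1,d)\Big\{2\lambda+\xi'\,\frac{\|\beta_{J^c}\|_1+C_q\sigma_n(s+1)}d\Big\}.\end{aligned}\tag{5}$$

*The first term may be omitted when $J$ is empty.*

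### 3.2 Related Work

The analyses of small penalty levels by Ye and Zhang (2010) and Bellec, Lecué, and Tsybakov (2018) measure the excess noise through Euclidean quantities, which give the right order only for $q\le2$. Bellec (2018) located the critical penalty level of the Lasso for the prediction loss under $\ell_0$ sparsity. The variable $D$ in Lemma 10 below is his noise barrier. Lecué and Shang (2026) determined, up to constants, the quadratic error of the Lasso at individual signals under Gaussian designs.

Bellec and Zhang (2022) proved an $\ell_\infty$ bound for the Lasso under Gaussian designs. Interpolating an $\ell_\infty$ bound of order $\lambda_{univ}$ with the optimal $\ell_2$ bound gives $k\lambda_{mm}^2\lambda_{univ}^{q-2}$, which misses the minimax rate precisely in the open case. Chen, Li, Tian, and Zhu (2026) showed that $\ell_\infty$ recovery needs far fewer observations when the signal and noise are independent of the design. The contrast between Remark 2 and Theorem 7 is of the same kind.

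Applying Gaussian concentration to a penalized fit, viewed as a Lipschitz function of the noise, is a known technique (Bellec and Tsybakov, 2017). It controls fitted values, and passing to coefficients ordinarily requires a design condition. The new step in Theorem 3 is an auxiliary penalty with bounded derivative under which $\operatorname{sgn}(u_j)\log(1+|u_j|)$ is Lipschitz for every design. This penalty appears only in the proof.

## 4. Upper Bounds for the ℓ_q Risk in ℓ_r Balls

We treat rates first and constants second.

### 4.1 Rate Minimax Estimation

**Theorem 5** *Let $X$ be fixed, $0\le r\le1\le q<\infty$, and assume (4). Let $d\asymp k$ be an integer, with $d\ge k$ if $r=0$. Let $c\lambda_{mm}\le\lambda=O(\lambda_{mm})$ for a constant $c>1$. Fix $\xi>1$ for the Dantzig selector and $\xi>(c+1)/(c-1)$ for the Lasso. If*

$$d^{-1/q}M_q(1,d)+I\{r<1\}/CIF_q^*(\xi,d)=O(1),\tag{6}$$

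*then the estimator is rate minimax:*

$$\sup_{\beta\in\Theta}E_\beta\|\widehat\beta-\beta\|_q^q\asymp k\lambda_{mm}^q.$$

**Remark 6** Condition (6) is the design condition in Theorem 17 of Ye and Zhang (2010). Theorem 5 removes their assumption $\log d\le c_0\log p$ with $c_0<1$, together with their other growth conditions on $(n,p,d)$. Compared with their Theorem 19, it adds all finite $q>2$ and the Dantzig selector, and it bounds the risk rather than quantiles. It also dispenses with the relaxed cone factors and the upper sparse eigenvalue condition. For example, (6) holds for all $q$ if $\|\Sigma^{-1}\|_{\infty,\infty}=O(1)$. This includes the design with all correlations equal to $1/2$, whose upper sparse eigenvalues are unbounded.

### 4.2 Exact Minimax Estimation

Define $\delta_d^{(q)}=\max_{|S|\le d}\|\Sigma_S-I\|_{q,q}$. Then $\delta_d=\delta_d^{(2)}$ is the restricted isometry constant. Since an operator norm dominates the spectral radius, $\delta_d\le\delta_d^{(q)}$.

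We call $X$ a *sub-Gaussian design* if its columns are independent and, for a fixed $\kappa\ge1$,

$$\|x_j\|^2=n,\qquad Ex_jx_j'=I_n,\qquad Ee^{v'x_j}\le e^{\kappa^2\|v\|^2/2}\quad\text{for all }v.\tag{7}$$

Examples are matrices of independent signs and Gaussian matrices with standardized columns. For these designs, the risk is taken over $(X,\varepsilon)$ conditionally on

$$G=\big\{\delta_{2\lceil k\rceil}\le(k\log(p/k)/n)^{1/4}\big\}.$$

This event involves only $X$. When $k\log(p/k)=o(n)$, its complement has probability $O(p^{-N})$ for every $N$.

**Theorem 7** *Let $1\le q<\infty$, and assume (4) and one of the following.*

*(i) The design is fixed, $0\le r\le1$, and $\delta_{2\lceil k\rceil}^{(q\vee2)}\to0$.*

*(ii) The design is sub-Gaussian, $0\le r\le q\wedge2$, and $k\log(p/k)=o(n)$. For the Dantzig selector with $q>2$, assume also that $k\log p=o(n)$.*

*If $\lambda/\lambda_{mm}\to c\in(1,\infty)$, then the Lasso and the Dantzig selector satisfy*

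$$\sup_{\beta\in\Theta}E_\beta\|\widehat\beta-\beta\|_q^q\le(c^{q-r}+o(1))\,k\lambda_{mm}^q.\tag{8}$$

*Consequently, if $\lambda/\lambda_{mm}\downarrow1$ sufficiently slowly,*

$$\sup_{\beta\in\Theta}E_\beta\|\widehat\beta-\beta\|_q^q=(1+o(1))\inf_{\widetilde\beta}\sup_{\beta\in\Theta}E_\beta\|\widetilde\beta-\beta\|_q^q=(1+o(1))k\lambda_{mm}^q.\tag{9}$$

*In case (ii) with $r>0$, both statements also hold without conditioning on $G$.*

**Remark 8** Some conditioning is necessary for $r=0$. Two columns of a random sign matrix coincide with positive probability, and $\Theta$ is unbounded, so every estimator has infinite unconditional maximum risk.

For $q>2$, the result for the Dantzig selector under random designs rests on an exact identity.

**Theorem 9** *Let $X$ be sub-Gaussian and $0\le r\le2$. Assume (4), $k\log p=o(n)$ and $\lambda/\lambda_{mm}\to c\in(1,\infty)$. For every $N>0$ there is a constant $C$ such that, with unconditional probability $1-O(p^{-N})$ uniformly in $\beta\in\Theta$, both programs have unique solutions and*

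$$\widehat\beta^{(D)}=\widehat\beta^{(L)},\qquad\|\widehat\beta^{(D)}-\beta\|_\infty\le C\lambda_{univ}.$$

Deterministic criteria for this identity were given by Meinshausen, Rocha, and Yu (2007), James, Radchenko, and Lv (2009), and Asif and Romberg (2010). We verify such a criterion at the data-dependent support of the Lasso, which need not be close to the support of $\beta$. The proofs for random designs remove one column at a time, a device used for the Lasso by Javanmard and Montanari (2018).

## 5. Discussion

Theorem 3 is not specific to (1) and (2). Any deterministic error bound that assumes a small value of $\|X'(y-X\beta^*)/n\|_\infty$ and tolerates approximately sparse targets can be applied to $\beta+u$.

Two questions are not settled here. First, our penalty levels depend on $\sigma$ and $\log(p/k)$, and we do not prove that a data-driven level attains (9). Second, for the Dantzig selector with $q>2$, we do not know whether $k\log p=o(n)$ can be weakened to $k\log(p/k)=o(n)$. These conditions are equivalent when $k\le p^{c_0}$ for some $c_0<1$, and the stronger one still allows $p\gg n$ together with $\lambda_{mm}=o(\lambda_{univ})$.

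## Appendix A. Proofs

Divide $y$ and $\varepsilon$ by $\sigma$, and divide coefficients, radii and penalty levels by $\sigma_n$. With $A=X/\sqrt n=(a_1,\dots,a_p)$, the model becomes $y=A\beta+\varepsilon$ with $\|a_j\|=1$ and $\varepsilon\sim N(0,I_n)$. The Lasso minimizes $\|y-Ab\|^2/2+\lambda\|b\|_1$, and its solutions are characterized by

$$A'(y-Ab)=\lambda g,\qquad g\in\partial\|b\|_1.\tag{10}$$

By monotonicity of the subdifferential, the fit $Ab$ is unique and is a 1-Lipschitz function of $y$. We write $\mu$ for the rescaled $\lambda_{mm}$, $z=A'\varepsilon$, $\Gamma=\Sigma-I$, and $\bar\Phi$ for the standard normal tail function.

**Proof of Proposition 1.** Fix $0<\alpha<1$ and let $\nu=(1-\alpha)\mu$. Form $\lfloor k\rfloor$ disjoint blocks of $B=\lfloor p/\lfloor k\rfloor\rfloor$ coordinates. By (3), $B\ge e^{\mu^2/2}/2$ eventually. Independently in each block, set one uniformly chosen coefficient equal to $\nu$, and set all others to zero. This prior is supported on $\Theta$.

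Fix an estimator and a block, and let $i_*$ be the chosen coordinate. Let $L$ be the set of $j$ in the block with $\widehat\beta_j>\alpha\nu$, replaced by the empty set if it has more than $1+\alpha^{-q}$ elements. If the loss on the block is less than $(1-\alpha)^q\nu^q$, then $i_*\in L$.

Condition on $X$ and the other blocks, and subtract their contribution from $y$. Given $i_*=i$, the likelihood ratio with respect to $N(0,I_n)$ is $\exp(\nu a_i'y-\nu^2/2)$. It is at most $e^{(1-\alpha^2)\mu^2/2}$ when $a_i'y\le\mu$. Hence

$$P(i_*\in L)\le\bar\Phi(\alpha\mu)+(1+\alpha^{-q})B^{-1}e^{(1-\alpha^2)\mu^2/2}\to0.$$

The Bayes risk is therefore at least $(1+o(1))(1-\alpha)^{2q}k\mu^q$. Let $\alpha\downarrow0$. ∎

The proof of Theorem 3 needs the following lemma.

**Lemma 10** *Let $t\ge1$, $s=pe^{-t^2/2}$, $K=\{v:\|A'v\|_\infty\le t\}$ and $D=\operatorname{dist}(\varepsilon,K)$. For every fixed $A$,*

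$$ED^2\le4s,\qquad P(D>2\sqrt s+x)\le e^{-x^2/2}\quad(x\ge0).$$

**Proof.** The inequality of Šidák (1967) states that $P(\max_j|z_j|\le t)\ge\prod_jP(|z_j|\le t)$ for a centered Gaussian vector $z$. Thus the standard Gaussian measure $\gamma$ satisfies

$$\gamma(K)\ge(1-e^{-t^2/2})^p\ge e^{-2s}.$$

The inequality of Talagrand (1996) states that $W_2^2(\pi,\gamma)\le2\,\mathrm{KL}(\pi\|\gamma)$ for every probability measure $\pi$, where $W_2$ is the quadratic Wasserstein distance. Taking $\pi=\gamma(\cdot\mid K)$ gives $ED^2\le2\log(1/\gamma(K))\le4s$. The tail bound is Gaussian concentration for the 1-Lipschitz function $D$. ∎

**Proof of Theorem 3.** Let $\varphi(x)=|x|-\log(1+|x|)$, so that $\varphi'(x)=x/(1+|x|)$ and $\varphi''(x)=(1+|x|)^{-2}$. Define

$$u=\arg\min_b\Big\{\frac12\|\varepsilon-Ab\|^2+(t+1)\|b\|_1+\sum_j\varphi(b_j)\Big\}.$$

The criterion is coercive and strictly convex, so $u$ is unique. It is an odd function of $\varepsilon$, and

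$$A'(\varepsilon-Au)=(t+1)g+\varphi'(u),\qquad g\in\partial\|u\|_1.\tag{11}$$

Since $|\varphi'|\le1$, the first assertion follows. Multiplying (11) by $u$ gives

$$\|Au\|^2+(t+1)\|u\|_1\le\varepsilon'Au\le t\|u\|_1+D\|Au\|.$$

Thus $\|u\|_1\le D^2/4$. Lemma 10 gives $E\|u\|_1\le s$ and $E\|u\|_1^q\le C_q(s+1)^q$.

Now put $\psi(x)=\operatorname{sgn}(x)\log(1+|x|)$. Since $(\psi')^2=\varphi''$, the Cauchy–Schwarz inequality gives

$$\{\psi(x)-\psi(\tilde x)\}^2\le(x-\tilde x)\{\varphi'(x)-\varphi'(\tilde x)\}.$$

Subtract (11) at two noise vectors $\varepsilon,\tilde\varepsilon$ and multiply by $u-\tilde u$. By monotonicity of the subdifferential,

$$\|\psi(u)-\psi(\tilde u)\|^2\le(\varepsilon-\tilde\varepsilon)'A(u-\tilde u)-\|A(u-\tilde u)\|^2\le\|\varepsilon-\tilde\varepsilon\|^2/4.$$

So $u$ is continuous and each $\psi(u_j)$ is $1/2$-Lipschitz.

By symmetry, $\pi_j=P(u_j>1)\le1/2$, so $\pi_j=\bar\Phi(x_0)$ for some $x_0\in[0,\infty]$. By the Gaussian isoperimetric inequality (Borell, 1975), the $x$-neighborhood of a set of measure $1-\bar\Phi(x_0)$ has measure at least $1-\bar\Phi(x_0+x)$. Applied to $\{u_j\le1\}$, this yields

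$$P(1+u_j>2e^{x/2})\le\bar\Phi(x_0+x)\le\pi_je^{-x^2/2},\qquad x\ge0.$$

Integration and symmetry give

$$E|u_j|^qI\{|u_j|>1\}\le C_q\pi_j\le C_qE|u_j|.$$

On the complementary event, $|u_j|^q\le|u_j|$. Summing over $j$ gives $E\|u\|_q^q\le C_qE\|u\|_1\le C_qs$. ∎

**Proof of Theorem 4.** We apply the argument of Theorem 10 of Ye and Zhang (2010) to the random target $\beta^*=\beta+u$. Put $h=\widehat\beta-\beta^*$ and $\rho=\|\beta^*_{J^c}\|_1\le\|\beta_{J^c}\|_1+\|u\|_1$. Since $\|A'(y-A\beta^*)\|_\infty\le\lambda_*$, both estimators satisfy $\|\Sigma h\|_\infty\le2\lambda$. Also,

$$\|\widehat\beta\|_1-\|\beta^*\|_1\ge\|h_{J^c}\|_1-\|h_J\|_1-2\rho.$$

For the Dantzig selector the left side is nonpositive. For the Lasso it is at most $(\lambda_*/\lambda)\|h\|_1$, by (10) and $h'\Sigma h\ge0$. In both cases,

$$\|h_{J^c}\|_1\le\xi_0\|h_J\|_1+(1+\xi_0)\rho.$$

If $\|h_{J^c}\|_1\le\xi\|h_J\|_1$, then $\|h\|_q\le2d^{1/q}\lambda/CIF_q^*(\xi,d)$, and $h=0$ when $J$ is empty. Otherwise $\|h_J\|_1\le(1+\xi_0)\rho/(\xi-\xi_0)$, so $\|h\|_1\le\xi'\rho$. Homogeneity then gives $\|h\|_q\le M_q(1,d)(2\lambda+\xi'\rho/d)$. Since $\widehat\beta-\beta=h+u$, Minkowski's inequality and Theorem 3 give (5). ∎

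**Proof of Theorem 5.** Take $t=\mu+1$. By (3),

$$s\le k\mu^re^{-\mu}=o(k).\tag{12}$$

Moreover $\lambda_*/\mu\to1$, so eventually $\xi>\xi_0$ and $\xi'=O(1)$. For $r=1$, take $J$ empty. For $r<1$, let $J$ index the $d$ largest $|\beta_j|$. Then $\|\beta_{J^c}\|_1$ is zero for $r=0$ and is at most $Rd^{1-1/r}=O(k\mu)$ for $0<r\le1$. By (6), the right side of (5) is $O(k^{1/q}\mu)$. Proposition 1 gives the matching lower bound. ∎

We next prepare for Theorems 7 and 9. Split a vector $x$ into blocks of $m$ coordinates in decreasing order of magnitude, as in Candes and Tao (2007). The $\ell_q$ norms of the blocks sum to at most $\|x\|_q+m^{1/q-1}\|x\|_1$. Therefore

$$\|(\Gamma x)_S\|_q\le\delta_{2m}^{(q)}\big(\|x\|_q+m^{1/q-1}\|x\|_1\big)\qquad(|S|\le m),\tag{13}$$

and $|x'\Gamma x|\le2\delta_{2m}(\|x\|^2+\|x\|_1^2/m)$. If $\delta_{2m}\le1/8$, it follows that

$$\|x\|^2\le2\|Ax\|^2+\|x\|_1^2/m,\qquad\|Ax\|^2\le2\|x\|^2+\|x\|_1^2/m.\tag{14}$$

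The next lemma is a version of standard error and support bounds (Zhang and Huang, 2008; Bickel, Ritov, and Tsybakov, 2009).

**Lemma 11** *Let $y=A\beta^\circ+v+w$ with $\|\beta^\circ\|_0\le k_1$ and $\|A'v\|_\infty\le(1-\alpha)\lambda$, where $0<\alpha<1$. Suppose $m\ge32k_1/\alpha^2$ and $\delta_{2m}\le1/8$. With $W=\|w\|+3\lambda\sqrt{k_1}$, every Lasso solution $b$ satisfies*

$$\|A(b-\beta^\circ)\|\le W,\qquad\|b-\beta^\circ\|_1\le W^2/(2\alpha\lambda).$$

*If $\|w\|\le\lambda\sqrt{k_1}$, then $b$ is unique and $\|b\|_0<m$.*

**Proof.** Multiply (10) by $x=b-\beta^\circ$ and use (14):

$$\|Ax\|^2+\alpha\lambda\|x\|_1\le\|w\|\|Ax\|+2\lambda\sqrt{k_1}\|x\|\le W\|Ax\|+\alpha\lambda\|x\|_1/2.$$

This gives both error bounds. Now let $\|w\|\le\lambda\sqrt{k_1}$. If $|g_j|=1$, then $|a_j'(w-Ax)|\ge\alpha\lambda$. If there were $m$ such indices, we would have

$$m\alpha^2\lambda^2\le(9/8)\|w-Ax\|^2\le(9/8)\,25k_1\lambda^2,$$

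a contradiction. So there are fewer than $m$, and their columns are linearly independent. Since $g$ and $Ab$ are unique, so is $b$. ∎

**Lemma 12** *Suppose $\delta_{2m}\le\delta\le1/8$. Let $b$ be a Lasso solution with support $S$ and subgradient $g$. Let $\tilde b$ be a Dantzig solution at the same $\lambda$, and put $\Delta=\tilde b-b$.*

*(i) If $|J|\le m/16$, then $\|\Delta\|_1\le4m\lambda+8\|b_{J^c}\|_1$.*

*(ii) If $|S|\le m$, then $\|\Delta\|_1\le64\delta^2m\lambda$ and $\|\Delta\|^2\le5m\lambda^2$.*

*(iii) If $|S|\le m$ and $|a_j'V_j|<1$ for all $j\le p$, where $V_j=A_{S\setminus j}\Sigma_{S\setminus j}^{-1}g_{S\setminus j}$, then $\Delta=0$.*

**Proof.** Both vectors are feasible in (2). Hence $\|\tilde b\|_1\le\|b\|_1$ and $\|\Sigma\Delta\|_\infty\le2\lambda$. By (14),

$$\|\Delta\|^2\le4\lambda\|\Delta\|_1+\|\Delta\|_1^2/m.\tag{15}$$

For (i), comparison of the $\ell_1$ norms gives $\|\Delta\|_1\le2\|\Delta_J\|_1+2\|b_{J^c}\|_1$. The claim follows because, by (15),

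$$2\|\Delta_J\|_1\le\sqrt m\,\|\Delta\|/2\le(m\lambda\|\Delta\|_1)^{1/2}+\|\Delta\|_1/2\le m\lambda+3\|\Delta\|_1/4.$$

For the other parts, feasibility and optimality of $\tilde b$ give

$$g_j(\Sigma\Delta)_j\ge0\quad(j\in S),\qquad g_S'\Delta_S+\|\Delta_{S^c}\|_1\le0.\tag{16}$$

The first inequality implies $|\Delta_j|\le g_j\Delta_j+2|(\Gamma\Delta)_j|$ on $S$. Summing and using (16), (13) with $q=2$, and (15), we obtain

$$\|\Delta\|_1\le2\|(\Gamma\Delta)_S\|_1\le4\delta(m\lambda\|\Delta\|_1)^{1/2}+4\delta\|\Delta\|_1.$$

Together with (15), this proves (ii).

For (iii), let $\omega_S=\Sigma_S^{-1}g_S$ and $\omega_{S^c}=0$. For $j\notin S$ we have $(\Sigma\omega)_j=a_j'V_j$. For $j\in S$, let $P$ project onto the span of $A_{S\setminus j}$. Then $A\omega=V_j+\omega_j(I-P)a_j$, so

$$g_j=a_j'V_j+\omega_j\|(I-P)a_j\|^2.$$

Thus $g_j\omega_j>0$. By (16),

$$0\le\sum_{j\in S}\omega_j(\Sigma\Delta)_j=(\Sigma\omega)'\Delta\le-\sum_{j\notin S}(1-|a_j'V_j|)|\Delta_j|.$$

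Every term in the first sum is nonnegative. Hence $\Delta_{S^c}=0$ and $(\Sigma\Delta)_S=0$, which give $\Delta=0$. ∎

**Common setting for Theorems 7 and 9.** Fix $\alpha>0$ with $(1-\alpha)c>1$, and put

$$t=\mu+1,\qquad k_1=(5\kappa+2)^2k,\qquad m=\lceil32k_1/\alpha^2\rceil.$$

For a fixed design, take $\kappa=1$ and let $G$ be the sure event. Eventually $t\le(1-\alpha)\lambda$. All estimates below hold for large $n$, uniformly in $\beta\in\Theta$, with constants that may depend on $\alpha,c,\kappa,q,r$. Call an event *negligible* if its unconditional probability is $O(p^{-N})$ for every $N$.

For designs satisfying (7), Theorem 5.65 of Vershynin (2012) gives

$$P(\delta_d>x)\le2e^{-c_\kappa x^2n}\quad\text{if }0<x<1\text{ and }n\ge C_\kappa x^{-2}d\log(ep/d).$$

Since $k\log(p/k)/\log p\to\infty$, the event $G^c$ is negligible. Splitting an index set into blocks of size $\lceil k\rceil$ shows that $\delta_{2m}^{(q)}\le\lceil2m/k\rceil\delta_{2\lceil k\rceil}^{(q)}$. So on $G$ we have $\delta_{2m}\le\delta$ for a deterministic $\delta\to0$. In case (i), also $\delta_{2m}^{(q\vee2)}\to0$.

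Let $J$ be the support of $\beta$ if $r=0$, and $J=\{j:|\beta_j|>\mu\}$ otherwise. Then

$$|J|\le k,\qquad\|\beta_{J^c}\|_\infty\le\mu,\qquad\|\beta_{J^c}\|\le\sqrt k\mu,$$

and $\|\beta_{J^c}\|_1\le k\mu$ if $r\le1$. Define

$$\Omega=G\cap\{D\le\sqrt k\mu\}\cap\{\|A\beta_{J^c}\|\le5\kappa\sqrt k\mu\}.$$

By Lemma 10 and (12), the second event fails with probability at most $e^{-k\mu^2/4}$. In case (i), the third event is sure by (14). For random designs, (7) and a $1/2$-net of the unit sphere bound its failure probability by $5^ne^{-25n/8}\le e^{-n}$. Thus $\Omega^c$ is negligible.

Let $v$ be the projection of $\varepsilon$ onto $K$ and $w=\varepsilon-v+A\beta_{J^c}$, so that $y=A\beta_J+v+w$. On $\Omega$,

$$\|w\|+\mu\le\lambda\sqrt{k_1}.\tag{17}$$

Write $b$ and $\tilde b$ for the Lasso and Dantzig solutions, and $h=b-\beta$. On $\Omega$, Lemma 11 shows that $b$ is unique and $\|b\|_0<m$.

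On all of $G$ we have $\|w\|\le D+p\mu$. Lemmas 11 and 12(i) then give

$$\|b-\beta\|_1+\|\tilde b-\beta\|_1\le C(D^2+p^3).$$

Each moment of the right side is bounded by a power of $p$. By the Cauchy–Schwarz inequality, negligible subsets of $G$ contribute $o(1)$ to either risk.

**Lemma 13** *In this setting with a random design, there are random variables $\zeta_j$ and a deterministic $\tau\to0$ such that $P(|\zeta_j|>x)\le2e^{-x^2/(2\tau^2)}$ for all $x>0$ and, on $\Omega$,*

$$|(\Gamma h)_j|\le|\zeta_j|+2\delta|h_j|\quad\text{for all }j.$$

**Proof.** Let $\mathcal L_j(e)$ be the Lasso problem with design $A_{-j}$ and response $A_{-j}\beta_{-j}+e$. Let $F_j(e)$ be its fit minus $A_{-j}\beta_{-j}$. The vector $b_{-j}$ solves $\mathcal L_j(\varepsilon-h_ja_j)$, so

$$(\Gamma h)_j=a_j'F_j(\varepsilon-h_ja_j).$$

On $\Omega$, by (17), Lemma 11 applies to $\mathcal L_j(\varepsilon)$ with target $\beta_{J\setminus j}$ and remainder $w-a_j\beta_jI\{j\notin J\}$. Its solution $b^{(j)}$ has fewer than $m$ nonzero entries, and

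$$\|F_j(\varepsilon)\|\le4\lambda\sqrt{k_1}+\|A\beta_{J^c\setminus j}\|\le5\lambda\sqrt{k_1}.$$

The vector $b_{-j}-b^{(j)}$ has at most $2m-2$ nonzero entries. Since the fit is 1-Lipschitz,

$$|(\Gamma h)_j-a_j'F_j(\varepsilon)|\le\delta\|b_{-j}-b^{(j)}\|\le2\delta\|A_{-j}(b_{-j}-b^{(j)})\|\le2\delta|h_j|.$$

Take $\zeta_j=a_j'F_j(\varepsilon)\,I\{\|F_j(\varepsilon)\|\le5\lambda\sqrt{k_1}\}$. Under the unconditional law, $F_j(\varepsilon)$ is independent of $a_j$. The tail bound follows from (7) with $\tau=5\kappa\lambda\sqrt{k_1/n}\to0$. ∎

**Proof of Theorem 9.** By (10), $h=z-\Gamma h-\lambda g$. On $\Omega$, Lemma 13 gives

$$(1-2\delta)|h_j|\le\lambda+|z_j|+|\zeta_j|.$$

For a large enough constant $C$, therefore, $\|h\|_\infty\le H=C\sqrt{\log p}$ with probability $1-O(p^{-N})$. It remains to verify the condition of Lemma 12(iii).

*Step 1: a margin at the threshold.* Put $f=b+\lambda g=\beta+z-\Gamma h$ and $\theta=p^{-N-1}$. Fix an index $l$, the matrix $A$, and the component of $\varepsilon$ orthogonal to $a_l$. Consider two values of $z_l$ at distance $x$ for which $\Omega$ holds. The two Lasso solutions each have fewer than $m$ nonzero entries, and their fits differ by at most $x$. So the values of $(\Gamma h)_l$ differ by at most $2\delta x\le x/4$, and those of $f_l$ differ by at least $3x/4$.

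The set of $z_l$ for which $\Omega$ holds and $|f_l-\lambda|\le\theta$ thus has diameter at most $8\theta/3$. The same is true at $-\lambda$. Hence, outside a subset of $\Omega$ of probability at most $4p\theta$,

$$\big||f_l|-\lambda\big|>\theta\quad\text{for all }l.\tag{18}$$

*Step 2: reduction to a grid.* For the problem $\mathcal L_j(e)$, let $T$ be the set where its subgradient has modulus one, and let $g_T$ be the signs there. Put $V_j(e)=A_T\Sigma_T^{-1}g_T$ if this vector is defined and has norm at most $2\sqrt m$. Otherwise put $V_j(e)=0$. The function $V_j(\cdot)$ does not involve $a_j$.

Suppose that $\Omega$ and (18) hold. Let $S$ be the support of $b$, $T=S\setminus j$, and $|x-h_j|\le\theta$. Consider the vector supported on $T$ with entries

$$b_T+(h_j-x)\Sigma_T^{-1}A_T'a_j.$$

Its distance from $b_T$ is at most $\theta\delta/(1-\delta)\le\theta$. Its residual in $\mathcal L_j(\varepsilon-xa_j)$ differs from $y-Ab$ by a vector that is orthogonal to $A_T$ and has norm at most $\theta$. By (18), $|b_l|>\theta$ on $S$ and $\lambda|g_l|<\lambda-\theta$ off $S$. So the displayed vector solves $\mathcal L_j(\varepsilon-xa_j)$, with subgradient equal to $g_T$ on $T$ and of modulus less than one elsewhere.

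Since $\|V_j\|^2=g_T'\Sigma_T^{-1}g_T\le4m$, we conclude that $V_j(\varepsilon-xa_j)$ equals the vector $V_j$ of Lemma 12. If also $\|h\|_\infty\le H$, failure of the condition in Lemma 12(iii) implies

$$|a_j'V_j(\varepsilon-xa_j)|\ge1\quad\text{for some }j\le p\text{ and }x\in\theta\mathbb Z,\ |x|\le H+1.\tag{19}$$

*Step 3: change of measure.* By independence and (7),

$$P\{|a_j'V_j(\varepsilon)|\ge1\}\le2e^{-n/(8\kappa^2m)}.$$

Given $A$, the likelihood ratio of $N(-xa_j,I_n)$ with respect to $N(0,I_n)$ has second moment $e^{x^2}$. For fixed $x$, the Cauchy–Schwarz inequality gives

$$P\{|a_j'V_j(\varepsilon-xa_j)|\ge1\}\le\sqrt2\exp\Big(\frac{x^2}2-\frac n{16\kappa^2m}\Big).$$

Both $e^{(H+1)^2/2}$ and the number of pairs $(j,x)$ in (19) are bounded by powers of $p$, while $n/(m\log p)\to\infty$. Thus (19) is negligible. Lemma 12(iii) now shows that every Dantzig solution equals $b$ with probability $1-O(p^{-N})$. ∎

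**Proof of Theorem 7.** It suffices to bound the risk on $\Omega$. For a random vector $x$, write $\|x\|_*=\{E[\|x\|_q^qI_\Omega\mid G]\}^{1/q}$. The bound in the common setting shows that $\|h\|_*<\infty$.

*Step 1: comparison with soft thresholding.* Let $\eta(x)=\operatorname{sgn}(x)(|x|-\lambda)_+$. By (10), $b=\eta(\beta+z-\Gamma h)$. For real $x$ and $e$,

$$|\eta(x+e)-x|\le\min\{|x|,\lambda+|e|\}+(|e|-\lambda)_+.$$

Truncate $(\Gamma h)_j$ at $\pm\alpha\lambda$. Since $\eta$ is 1-Lipschitz and $t\le(1-\alpha)\lambda$,

$$|h_j|\le\min\{|\beta_j|,(1+\alpha)\lambda+|z_j|\}+(|z_j|-t)_++(|(\Gamma h)_j|-\alpha\lambda)_+.$$

The $q$th power of the first term is at most $|\beta_j|^r\{(1+\alpha)\lambda+|z_j|\}^{q-r}$, where $|\beta_j|^0=I\{\beta_j\ne0\}$. We have $\sum_j|\beta_j|^r\le k\mu^r$, and $z_j\sim N(0,1)$ given $A$. The $q$th moments of the second terms sum to at most $C_qs=o(k)$. Therefore

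$$\|h\|_*\le\big[\{(1+\alpha)c\}^{1-r/q}+o(1)\big]k^{1/q}\mu+\big\|(|\Gamma h|-\alpha\lambda)_+\big\|_*.\tag{20}$$

*Step 2: the last term in (20).* For random designs, eventually $\tau\le1$ and $\alpha\lambda/\tau\ge t$. Then $E(|\zeta_j|-\alpha\lambda)_+^q\le C_qe^{-t^2/2}$. Since $P(G)\ge1/2$, Lemma 13 bounds the last term in (20) by $o(k^{1/q})+2\delta\|h\|_*$.

For fixed designs we use the following fact. If $\delta_{2m}^{(q\vee2)}\to0$, $\|x\|_1=O(k\lambda)$ and $\|x\|=O(\sqrt k\lambda)$, then

$$\|(|\Gamma x|-\alpha\lambda)_+\|_q\le o(1)\big(\|x\|_q+k^{1/q}\lambda\big).\tag{21}$$

To see this, let $S$ index the $m$ largest entries of $|\Gamma x|$. By (13), $\|(\Gamma x)_S\|=o(\sqrt m\lambda)$, so all entries outside $S$ are eventually below $\alpha\lambda$. On $S$, use Hölder's inequality if $q\le2$ and (13) if $q>2$.

In case (i), Lemma 11, (14) and the bounds on $\beta_{J^c}$ show that (21) applies to $h$ on $\Omega$. In both cases, the last term in (20) is thus $o(1)(\|h\|_*+k^{1/q}\mu)$. Absorbing it and then letting $\alpha\downarrow0$ proves (8) for the Lasso.

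*Step 3: the Dantzig selector.* In case (ii) with $q>2$, the event $\tilde b\ne b$ is negligible by Theorem 9, so (8) carries over. In all other cases, $\delta_{2m}^{(q\vee2)}\to0$ on $G$. On $\Omega$, Lemma 12(ii) gives $\|\Delta\|_1=o(k\lambda)$ and shows that (21) applies to $\Delta$. Since $\|\Sigma\Delta\|_\infty\le2\lambda$,

$$|\Delta_j|\le\min\{|\Delta_j|,3\lambda\}+(|(\Gamma\Delta)_j|-\alpha\lambda)_+.$$

It follows that

$$\|\Delta\|_q\le(3\lambda)^{1-1/q}\|\Delta\|_1^{1/q}+o(1)\big(\|\Delta\|_q+k^{1/q}\lambda\big).$$

Hence $\|\Delta\|_q=o(k^{1/q}\mu)$ uniformly on $\Omega$, which proves (8).

*Step 4: the remaining assertions.* Suppose $r>0$, and let $P_A$ project onto the column space of $A$. Comparing the Lasso criterion at $b$ and at $\beta$ gives, for every design,

$$\|\tilde b\|_1\le\|b\|_1\le\|\beta\|_1+\|P_A\varepsilon\|^2/(2\lambda).$$

Here $\|\beta\|_1\le pk^{1/r}\mu$, and $P_A$ has rank at most $p$. Each moment of the right side is bounded by a power of $p$. So $G^c$ contributes $o(1)$ to the unconditional risk.

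Finally, (8) holds along every subsequence on which $\lambda/\lambda_{mm}$ converges in $(1,\infty)$. By compactness, it holds with $c=\lambda/\lambda_{mm}$ uniformly over $c\in[1+1/i,2]$, for each integer $i\ge1$. A diagonal argument gives $c_n\downarrow1$ such that it holds uniformly over $c\in[c_n,2]$. Together with Proposition 1, this proves (9) whenever $c_n\le\lambda/\lambda_{mm}\to1$. ∎
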